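# Efficient inference for treatment effect variable importance under slow learning and weak heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treatment effect variable importance measures (TE-VIMs) describe how much of the variation in the conditional average treatment effect (CATE) is due to a given set of covariates. Existing efficiency theory for TE-VIMs requires CATE estimates that converge faster than $n^{-1/4}$, and an amount of heterogeneity that stays fixed as the sample grows. We relax both requirements. Our estimator updates arbitrary initial learners, and its efficiency rests on the bias of the updates rather than their mean squared error. In Hölder models with an unrestricted covariate distribution, we determine how quickly the unscaled importance may shrink before efficient estimation becomes impossible. A single procedure, which knows neither the smoothness nor the amount of heterogeneity, is efficient up to this threshold. Beyond it, every estimator loses a polynomial factor.

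## 1 Introduction

Clinical researchers often ask whether a treatment works equally well for everyone and, if not, which patient characteristics are responsible. For an outcome $Y$, a binary exposure $A$ and covariates $X\in\mathbb R^p$, both questions concern the CATE $\tau(x)\equiv E(Y^1-Y^0|X=x)$.

Given $s\subset\{1,\dots,p\}$, let $X_{-s}$ collect the covariates outside $s$. Write $\tau_s(x)\equiv E\{\tau(X)|X_{-s}=x_{-s}\}$, and let $\tau_p$ be the average treatment effect (ATE). Hines, Diaz-Ordaz and Vansteelandt (2022), henceforth HDV, proposed the TE-VIM

$$\Psi_s\equiv\Theta_s/\Theta_p,\qquad \Theta_s\equiv\|\tau-\tau_s\|^2,\qquad\Theta_p\equiv\|\tau-\tau_p\|^2 ,$$

where $\|\cdot\|$ is the $L_2(P)$ norm and $\Theta_p$ is the variance of treatment effect (VTE) of Levy et al. (2021).

Theorem 1 of HDV shows that a one-step estimator is asymptotically linear, with the efficient influence curve (IC), at a fixed law with $\Theta_p>0$. Its main assumptions are:

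- (A1) the estimates of $\tau$, $\tau_s$ and $\tau_p$ have $L_2(P)$ errors $o_P(n^{-1/4})$;
- (A2) the product of the propensity score and outcome regression errors has $L_2(P)$ norm $o_P(n^{-1/2})$.

This result has two limitations. First, for a CATE with $\gamma$ derivatives, no learner can guarantee (A1) unless $\gamma>p/2$. Second, heterogeneity is often weak. In HDV's own trial analysis, the confidence intervals for the VTE include zero. When $\Theta_s$ is small, so is the variance of its IC, and a remainder that is $o_P(n^{-1/2})$ need not be negligible.

We address both limitations. Our Theorem 1 replaces (A1) and (A2) by conditions on bias, and allows $\Theta_s$ and $\Theta_p$ to tend to zero. Our Theorem 2 shows that the resulting smoothness requirements are sharp. Suppose that the propensity score, the outcome regression, $\tau$ and $\tau_s$ have smoothness $\alpha,\beta,\gamma$ and $\gamma_s$, and let $q=p-|s|$. Apart from cases of equality, efficient estimation over laws with $\Theta_s\gtrsim n^{-\kappa}$ is possible exactly when

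$$\alpha+\beta>\frac p2\qquad\text{and}\qquad \kappa<\kappa^*\equiv\min\left\{\frac{4\gamma-p}{4\gamma+p},\ \frac{4\gamma_s-q}{q}\right\}.\tag{1}$$

Section 2 presents the estimator and Theorem 1, and Section 3 presents Theorem 2. Earlier work is discussed in Section 4. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivating the estimator

We observe $n$ independent copies of $Z=(Y,A,X)\sim P$, where $P$ may depend on $n$. Let $\pi(x)\equiv E(A|X=x)$ and $\mu(a,x)\equiv E(Y|A=a,X=x)$. The usual causal assumptions identify $\tau(x)$ as $\mu(1,x)-\mu(0,x)$. We assume throughout that, for known constants $\epsilon\in(0,1/4]$ and $K$,

$$\epsilon\le\pi\le1-\epsilon,\qquad|\mu|\le K,\qquad \mathrm{var}(Y|A,X)\le K .$$

We write $P_n$ for the sample mean, $\ell\equiv\log n$ and $\eta\equiv\ell^{-5}$. The symbol $\lesssim$ hides constants that do not depend on $n$ or $P$.

The pseudo-outcome is

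$$\varphi(z)\equiv\mu(1,x)-\mu(0,x)+\frac{a-\pi(x)}{\pi(x)\{1-\pi(x)\}}\{y-\mu(a,x)\}.$$

HDV show that $\Theta_s$ has IC $\phi_s=(\varphi-\tau_s)^2-(\varphi-\tau)^2-\Theta_s$, and that $\Psi_s$ has IC $\Phi_s=(\phi_s-\Psi_s\phi_p)/\Theta_p$. Let $\sigma^2\equiv E\{\Phi_s(Z)^2\}$ and $g_s\equiv\tau-\tau_s-\Psi_s(\tau-\tau_p)$. Expanding the squares gives

$$\Theta_p\Phi_s=2g_s(\varphi-\tau)+\{(\tau-\tau_s)^2-\Psi_s(\tau-\tau_p)^2\},\qquad\|g_s\|^2=(1-\Psi_s)\Theta_s.\tag{2}$$

Hence $\sigma^2\lesssim\Theta_s/\Theta_p^2$. The remainder in estimating $\Theta_s-\Psi_s\Theta_p$ must therefore be small relative to $(\Theta_s/n)^{1/2}$.

The one-step estimator squares the residual $\hat\varphi-\hat\tau$, so the variance of $\hat\tau$ becomes part of its bias. Following Newey and Robins (2018), we multiply residuals from independent, undersmoothed fits instead. The difficulty is to keep the bias small through an inverse propensity weight and two further nested regressions.

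### 2.2 Efficient estimation

A *smoother* turns design points $U_1,\dots,U_N$ into weight functions $w_1,\dots,w_N$, without using the responses. We call it *stable*, with constant $1\le\Lambda\lesssim\ell$, if for large $n$:

- (S1) $\sum_iw_i(u)^2\lesssim\eta^2$ for every $u$;
- (S2) with probability at least $1-n^{-10}$, we have $\|\sum_iw_iy_i\|^2\le\Lambda^2N^{-1}\sum_iy_i^2$ for all $y\in\mathbb R^N$, and $\max_i\|w_i\|^2\lesssim\Lambda^2\eta^2/N$.

Section 2.3 gives two smoothers that are stable for every covariate distribution.

Given responses $V_i$, the *update* of an initial estimate $\hat f$ is $\hat f+\sum_iw_i\{V_i-\hat f(U_i)\}$. Its *bias* for a target $f$ is

$$d\equiv\hat f-f+\sum_iw_i\{f(U_i)-\hat f(U_i)\}.$$

The functions $\pi$ and $\mu$ take values in a known interval $I$, and for these we use a *guarded update*. At each $u$, recompute the update with every summand clipped to $[-\eta,\eta]$. If the result is within $\epsilon/4$ of $I$, return the unclipped update. Otherwise return $\hat f(u)$.

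**Algorithm 1**

(1) Split the data into halves, and divide the first half into eleven parts of equal size $n'$. On the first part, choose stable smoothers and fit $\hat\pi,\hat\mu,\hat\tau,\hat\tau_s$ by any method. These should obey the same bounds as their targets, and $\hat\tau_s$ should depend only on $x_{-s}$.

(2) For $c=1,2,3$: on a new part, obtain $\mu^*$ by a guarded update of $\hat\mu$, with design $(A,X)$ and responses $Y$. Cut another new part into blocks of sizes $\lfloor n'/\{j(j+1)\}\rfloor$, for $j\le J\equiv\lceil2\ell/\epsilon\rceil$. On block $j$, obtain $\pi_j^*$ by a guarded update of $\hat\pi$, with design $X$ and responses $A$. Set

$$\omega^*_1=\sum_{j=0}^J\prod_{i=1}^j(1-\pi_i^*),\qquad\omega^*_0=\sum_{j=0}^J\prod_{i=1}^j\pi_i^*,$$

$$\varphi_c^*(z)=\mu^*(1,x)-\mu^*(0,x)+(2a-1)\omega_a^*(x)\{y-\mu^*(a,x)\}.$$

(3) For $c=1,2$: on a new part, update $\hat\tau$ with design $X$ and responses $\varphi_c^*(Z)$, giving $\tau_c^*$. On another new part, update $\hat\tau_s$ with design $X_{-s}$ and responses $\tau_c^*(X)$, giving $\tau^*_{s,c}$. Let $\tau^*_{p,c}$ be the mean of these last responses.

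(4) For each observation in the second half, compute

$$\xi_s=(\varphi_3^*-\tau^*_{s,1})(\varphi_3^*-\tau^*_{s,2})-(\varphi_3^*-\tau_1^*)(\varphi_3^*-\tau_2^*),$$

and likewise $\xi_p$.

(5) Repeat with the halves exchanged. Return $\hat\Theta_s=P_n\xi_s$, $\hat\Theta_p=P_n\xi_p$, $\hat\Psi_s=\hat\Theta_s/\hat\Theta_p$ and $\hat\sigma^2=P_n(\xi_s-\hat\Psi_s\xi_p)^2/\hat\Theta_p^2$.

Let $d_{\pi,j},d_\mu,d_\tau,d_s$ be the biases of the updates for the targets $\pi,\mu,\tau,\tau_s$. Holding the first part fixed and averaging over design points, define

$$b_\pi(x)^2=\sum_{j\le J}j^{-2}E\min\{1,d_{\pi,j}(x)^2\},\qquad b_\mu(x)^2=\sum_aE\min\{1,d_\mu(a,x)^2\},$$

and $\delta_\tau^2=E\|d_\tau\|^2$, $\delta_s^2=E\|d_s\|^2$. Let $m\equiv1+nE\sum_i\|w_i\|^2$ denote the degrees of freedom of the smoother for $\tau$. For a positive sequence $v$ with $\Theta_s\le v\le\Theta_p$, our assumptions are:

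- (B1) $\delta_s+\Lambda\delta_\tau+\Lambda^2\|b_\pi b_\mu\|=o_P\{(v/n)^{1/4}\}$;
- (B2) $\int|g_s|b_\pi b_\mu\,dP=o_P\{(v/n)^{1/2}\}$ and $\Lambda\|g_s(b_\pi+b_\mu)\|=o_P(v^{1/2})$;
- (B3) $\Lambda^{12}m=o_P(nv)$.

**Theorem 1** *Under (B1)–(B3),*

$$\hat\Psi_s-\Psi_s=P_n\Phi_s+o_P\{(v/n)^{1/2}/\Theta_p\}.$$

*Suppose also that $v=\Theta_s$, $\Psi_s\le1-\epsilon$, $\mathrm{var}(Y|A,X)\ge\epsilon$ and $E(Y^4|A,X)\le K$. Then $n^{1/2}(\hat\Psi_s-\Psi_s)/\sigma$ converges in distribution to $N(0,1)$, and $\hat\sigma/\sigma\to1$ in probability.*

To recover a cross-fitted form of HDV's theorem, fix $P$, take $v=\Theta_p$ and set all update weights to zero. Then $\Lambda=m=1$, and the biases are the errors of the initial estimates. Conditions (A1) and (A2) imply (B1) and the first part of (B2). The second part follows from consistency of $\hat\pi$ and $\hat\mu$, which HDV's proof also needs.

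### 2.3 Proposed learning algorithms

*Kernel ridge updates.* For each regression, choose a separable reproducing kernel Hilbert space $\mathcal H$ whose kernel is measurable and bounded by one. Use ridge regression with penalty $\lambda=\ell^{12}/n$, and define

$$\|h\|_\lambda\equiv\inf_{f\in\mathcal H}\big\{\|h-f\|+\lambda^{1/2}\|f\|_{\mathcal H}\big\}\le\|h\|.$$

**Corollary 1** *Fix $P$ with $\Theta_p>0$. Suppose that $\|\hat\tau-\tau\|_\lambda$ and $\|\hat\tau_s-\tau_s\|_\lambda$ are $o_P(n^{-1/4})$. Suppose also that $\|\hat\pi-\pi\|_\lambda$ and $\|\hat\mu-\mu\|_\lambda$ are $o_P(1)$, with product $o_P(n^{-1/2})$. Then $\hat\Psi_s$ is asymptotically linear with IC $\Phi_s$.*

The usual rates are thus needed only in a weaker norm. Each of the four initial errors may contain an arbitrary element of $\mathcal H$ of norm $o(n^{1/4}/\ell^6)$, so all four learners may be inconsistent.

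*Layered polynomial updates.* Weak heterogeneity calls for pointwise control of the bias, including where data are sparse. For $u\in[0,1]^{p'}$, let $\psi(u)\in\mathbb R^{D'}$ list the monomials of degree at most $D$. Fix a resolution $k\in[1,n]$. For every level $j\ge0$ with $2^{jp'}\le k$, and every dyadic cube of side $2^{-j}$, start with $\mathcal R$ equal to that cube. Repeat the following steps while $\mathcal R$ holds $N_{\mathcal R}\ge\eta^{-2}$ design points.

1. Put $t=\lfloor N_{\mathcal R}/(2D')\rfloor$. From the vectors $\psi(U_i)$ with $U_i\in\mathcal R$, successively extract $t+1$ *layers*. Each layer is a subset of the remaining vectors that forms a basis of largest volume for their span.
2. Let $\mathcal Z$ be the set of linear combinations of layer $t+1$ with coefficients in $[-1,1]$.
3. Say that $\mathcal R$ *serves* those $u\in\mathcal R$ with $\psi(u)\in\mathcal Z$. For such $u$, expand $\psi(u)$ in each of the first $t$ layers, and average the expansions to obtain weights.
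4. Remove the served points from $\mathcal R$.

Each $u$ takes its weights from the finest level at which it is served. It gets zero weights if it is never served. For $\mu$, this construction is applied within each treatment arm.

**Algorithm 2**

(1) Use layered polynomial updates with $\hat\pi=1/2$ and $\hat\mu=\hat\tau=\hat\tau_s=0$. Use resolution $n$ for $\pi$, $\mu$ and $\tau_s$.

(2) For each $k\in\{1,2,4,\dots\}$ with $k\le n$, run Algorithm 1 on the first part alone, with resolution $k$ for $\tau$ and all other tuning constants unchanged. Call the resulting estimate $\tilde\Theta_s(k)$.

(3) Let $\hat k$ be the largest $k$ with $\tilde\Theta_s(k)\ge k\ell^{14}/n$, or $1$ if there is none. Complete Algorithm 1 with resolution $\hat k$ for $\tau$. Select $\hat k$ afresh when the halves are exchanged.

## 3 Sharp thresholds in smoothness models

Let $1\le|s|\le p-1$, and fix $C_0\ge1$, $c_0>0$ and $\kappa\in[0,1)$. A function is *$\alpha$-smooth* if its derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $C_0$, and those of the highest order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C_0$. The model $\mathcal M_n$ contains all laws such that:

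- $X\in[0,1]^p$, with any distribution;
- $|Y|\le1$, $\mathrm{var}(Y|A,X)\ge\epsilon$ and $\epsilon\le\pi\le1-\epsilon$;
- $\pi$, $\mu(a,\cdot)$, $\tau$ and $\tau_s$ have versions that are $\alpha$-, $\beta$-, $\gamma$- and $\gamma_s$-smooth;
- $\Theta_s\ge c_0n^{-\kappa}$ and $\Psi_s\le1-\epsilon$.

All exponents are positive. We take $\gamma\ge\beta$, since $\tau$ is a difference of two $\beta$-smooth functions. The exponent $\gamma_s$ is separate because dependence between covariates can make $\tau_s$ rougher than $\tau$.

**Theorem 2** *Let $\kappa^*$ be as in (1).*

*(a) Suppose that $\alpha+\beta>p/2$, $\kappa<\kappa^*$, and all four exponents are at most $D+1$. Then, uniformly over $\mathcal M_n$, Algorithm 2 satisfies*

$$n^{1/2}(\hat\Psi_s-\Psi_s)/\sigma\to N(0,1)\ \text{in distribution},\qquad\hat\sigma/\sigma\to1\ \text{in probability}.$$

*(b) Suppose that $\alpha+\beta<p/2$ or $\kappa>\kappa^*$, and that $c_0$ is sufficiently small. Then there is $c>0$ such that every sequence of estimators $\check\Psi_s$ satisfies*

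$$\liminf_{n\to\infty}\sup_{P\in\mathcal M_n}P\{n^{1/2}|\check\Psi_s-\Psi_s|>n^c\sigma\}\ge1/2.$$

At $\kappa=0$, the conditions are $\gamma>p/4$, $\gamma_s>q/4$ and $\alpha+\beta>p/2$. Substituting minimax regression rates into (A1) and (A2) gives the stronger requirements $\gamma>p/2$, $\gamma_s>q/2$ and $\alpha\beta>p^2/4$.

The three conditions respond differently as heterogeneity weakens. The condition on confounding does not change. The condition on $\tau$ becomes arbitrarily demanding as $\kappa\to1$. For $\tau_s$, smoothness $q/2$ always suffices. This is because the responses $\tau(X)$ scatter around $\tau_s(X)$ with variance only $\Theta_s$, so their regression on $X_{-s}$ can be undersmoothed much further. This supports HDV's advice to regress the fitted CATE, rather than the pseudo-outcome, on $X_{-s}$.

For example, consider a completely randomised trial with $p=4$, $q=3$, $\gamma=2$ and $\gamma_s=1$. Here (A1) cannot be guaranteed even when heterogeneity is fixed. Theorem 2 gives efficient Wald intervals for every $\kappa<1/3$, and rules them out for every $\kappa>1/3$.

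## 4 Related work and extensions

The closest results are HDV's theorem and the targeted learning version of Li et al. (2023), both based on first-order expansions at a fixed law. Inference at or near zero heterogeneity has been approached through separate evaluation samples (Williamson et al., 2023; Yu, 2026), through robust intervals for the VTE in experiments (Sanchez-Becerra, 2023), and through function-valued importance parameters (Morzywolek et al., 2025). Our question is complementary: how small can the importance be while the efficient variance remains attainable?

For doubly robust functionals such as the ATE, the threshold $\alpha+\beta=p/2$ is due to Robins et al. (2009). Liu et al. (2017) attain efficiency above it without smoothness of the covariate density. Undersmoothing on independent samples was developed by Newey and Robins (2018), Kennedy (2023), Fisher and Fisher (2023) and McClean et al. (2024). Our weak norm in Appendix A is related to the covariance condition in the last of these. Other corrections of black-box learners include Gu et al. (2026), Chernozhukov and Shi (2026), Escanciano and Terschuur (2026) and, for nonlinear functionals of a regression, arXiv:2612.28523.

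Quarter-dimension thresholds for quadratic functionals go back to Bickel and Ritov (1988). The first entry of $\kappa^*$ is what the Gaussian sequence model suggests (Laurent and Massart, 2000). To our knowledge, its attainment under confounding and an arbitrary covariate law is new, as is the second entry.

Several of our tools are borrowed. Clipping summands is in the spirit of Catoni (2012). Bases of largest volume are the barycentric spanners of Awerbuch and Kleinberg (2008). The ridge calculations are standard (Caponnetto and De Vito, 2007). The lower bounds adapt random signs (Ingster and Suslina, 2003), coupled nuisance perturbations (Robins et al., 2009; Kennedy et al., 2024) and moment matching (Lepski et al., 1999). For the cost of an unknown covariate law in related problems, see Zeng et al. (2024) and Aronow and Lopatto (2026).

## 5 Conclusion

Efficient inference for TE-VIMs requires neither $n^{-1/4}$ learning rates nor a fixed amount of heterogeneity. In Hölder models, its limits are given by (1).

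We have not settled the cases of equality in (1), or the limiting distribution when $\Theta_s=0$ or $\Psi_s\to1$. The number of splits and the powers of $\log n$ were chosen to simplify the proofs, and we make no claim about performance at moderate sample sizes.

## A Errors of the working models

We take $n$ large, treat one assignment of the halves, and condition on the first part of the training half. Let $\langle\cdot,\cdot\rangle$ be the $L_2(P)$ inner product. For a random function $e$, define

$$[e](x)=\{Ee(x)^2\}^{1/2},\quad[e]_2=\|[e]\|,\quad[e]_\infty=\sup_x[e](x),\quad[e]_w=\sup_{\|h\|\le1}\{E\langle h,e\rangle^2\}^{1/2}.$$

We call $[e]_w$ the weak norm. If $G$ and $e$ are independent, then conditioning on $G$ gives

$$[Ge]=[G][e],\qquad E\langle G,e\rangle^2\le[G]_2^2[e]_w^2,\qquad[Ge]_w\le[G]_\infty[e]_w.\tag{3}$$

For a stable smoother, duality gives

$$\textstyle\sum_i\langle h,w_i\rangle^2\le\Lambda^2\|h\|^2/N\quad\text{on the event in (S2)}.\tag{4}$$

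By (S1), the same sum is always $\lesssim\|h\|^2$.

We also use Lemma 1 of Oliveira (2010), in the Hilbert space form noted after it. Let $y_1,\dots,y_N$ be iid in a separable Hilbert space, with squared norms at most $L$ and $\|E(y_1\otimes y_1)\|_{op}\le1$. Then

$$\textstyle Pr\{\|N^{-1}\sum_iy_i\otimes y_i-E(y_1\otimes y_1)\|_{op}\ge1/2\}\le4N^2e^{-N/(80L)}.\tag{5}$$

### A.1 The guarded update

**Lemma 1** *A guarded update of $f\in\{\pi,\mu\}$ satisfies $f^*-f=B+M$, where*

$$[B]^2\lesssim E\min(1,d^2)+n^{-2},\qquad[M]_\infty\lesssim\eta,\qquad[M]_w\lesssim\Lambda N^{-1/2}.$$

*Moreover, $[\mathrm{dist}(f^*,I)]_\infty\le\epsilon/2$.*

*Proof.* Fix $u$ and condition on the design. Put $\zeta_i=V_i-f(U_i)$ and $\nu=\sum_iw_i\zeta_i$. The unclipped update is $f+d+\nu$. By (S1), we have $E\nu^2\lesssim\eta^2$, $\nu^2\lesssim\sum_i\zeta_i^2$ and $d^2\lesssim n$.

Let $f^\circ$ be the clipped update. Clipping moves a number $t$ by at most $t^2/\eta$, so $|Ef^\circ-f-d|\lesssim\eta$. The clipped summands are independent, bounded by $\eta$, and have total variance $\lesssim\eta^2$. By Bernstein's inequality, the event

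$$\Omega=\{|f^\circ-f-d|>\epsilon/8\}$$

has probability at most $2e^{-c/\eta}$ for some $c>0$. The same bound holds given any single $V_i$, because this conditioning moves the mean by at most $2\eta$. Therefore

$$E\{(1+d^2+\nu^2)1_\Omega\}\lesssim ne^{-c/\eta}\lesssim n^{-2}.\tag{6}$$

Define $M=\nu1\{|d|\le\epsilon/8\}$ and $B=f^*-f-M$. Outside $\Omega$ there are three cases.

- If $|d|\le\epsilon/8$, the guard accepts the update and $B=d$.
- If $|d|>\epsilon/8$ and the guard rejects, then $|B|\lesssim1$.
- If $|d|>\epsilon/8$ and the guard accepts, then $\mathrm{dist}(f+d,I)\le3\epsilon/8$, so $|B|\lesssim1+|\nu|$.

In each case $\mathrm{dist}(f^*,I)\le3\epsilon/8+|\nu|$. Together with (6), this proves the pointwise bounds.

Finally, put $h'=h1\{|d|\le\epsilon/8\}$. Given the design, $E\langle h,M\rangle^2\lesssim\sum_i\langle h',w_i\rangle^2$. The weak norm bound follows from (4). ∎

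By positivity, the bounds for $\mu^*$ also hold for each $\mu^*(a,\cdot)$ under the marginal law of $X$.

### A.2 The pseudo-outcome

Let $b\equiv b_\pi+b_\mu+\eta$, which is bounded. With $\varphi^*$ held fixed, let $r(x)\equiv E\{\varphi^*(Z)|X=x\}-\tau(x)$.

**Lemma 2** *Averaging also over the training data, $E\{(\varphi^*-\varphi)^2|X=x\}\lesssim b(x)^2$. Moreover, $r=r_B+r_M$, where for every fixed $h$,*

$$[r_B]\lesssim b_\pi b_\mu+n^{-1},\qquad[r_M]_\infty\lesssim\eta,\qquad E\langle h,r_M\rangle^2\lesssim\Lambda^2\|hb\|^2/n.$$

*Proof.* Let $G_j=\prod_{i\le j}(1-\pi_i^*)$. Lemma 1 and independence give $[G_j]_\infty\le(1-\epsilon/2)^j$, so $[G_J]_\infty\le1/n$. Since $G_{j-1}\pi_j^*=G_{j-1}-G_j$,

$$e_1^\omega\equiv\pi\omega_1^*-1=-\sum_{j=1}^JG_{j-1}(\pi_j^*-\pi)-(1-\pi)G_J.$$

Block $j$ has size $\gtrsim n/j^2$ and is independent of $G_{j-1}$. Insert the decomposition of Lemma 1, apply (3), and sum over $j$ using the geometric decay. This gives $e_1^\omega=B_1^\omega+M_1^\omega$, with

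$$[B_1^\omega]\lesssim b_\pi+n^{-1},\qquad[M_1^\omega]_\infty\lesssim\eta,\qquad[M_1^\omega]_w\lesssim\Lambda n^{-1/2}.$$

The same argument applies to $e_0^\omega\equiv(1-\pi)\omega_0^*-1$.

Write $e_a^\mu=\mu^*(a,\cdot)-\mu(a,\cdot)=B_a^\mu+M_a^\mu$. Iterated expectation gives $r=e_0^\omega e_0^\mu-e_1^\omega e_1^\mu$. Let $r_B$ collect the products $B_a^\omega B_a^\mu$, and let $r_M$ collect the terms $e_a^\omega M_a^\mu+M_a^\omega B_a^\mu$. The two factors in each product are independent, so (3) gives the three bounds.

The first claim follows from independence and

$$|\varphi^*-\varphi|\lesssim\textstyle\sum_a\{|e_a^\mu|(1+|e_a^\omega|)+|e_a^\omega||Y-\mu(A,X)|\}.\qquad∎$$

### A.3 The CATEs

Define

$$\Delta\equiv\delta_s+\Lambda\delta_\tau+\Lambda^2(\|b_\pi b_\mu\|+n^{-1}),\qquad\varsigma\equiv\Lambda^2(m/n)^{1/2}+\Lambda\eta\Theta_s^{1/2}.$$

**Lemma 3** *The error of each of $\tau_c^*$, $\tau^*_{s,c}$ and $\tau^*_{p,c}$ has the form $B+M$, where*

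$$[B]_2\lesssim\Delta,\qquad[M]_2\lesssim\varsigma,\qquad[M]_\infty\lesssim1,\qquad[M]_w\lesssim\Lambda^3n^{-1/2}.$$

*Proof.* Consider a stable smoother on $N\asymp n$ observations, with $U_i$ a subvector of $X_i$. Write $Wy=\sum_iw_iy_i$. For a random function $G$ independent of these observations, write $WG=\sum_iw_iG(X_i)$. We use three facts.

(i) If $[G]_\infty\lesssim n^{1/2}$, then $[WG]_2\lesssim\Lambda[G]_2+n^{-4}$. This follows from (S2), using (S1) on the exceptional event.

(ii) Let $\Gamma$ be the second moment matrix of $y$, given all the $X_i$ or given all the $U_i$. Suppose that $\|\Gamma\|_{op}\lesssim n$ always, and that $\|\Gamma\|_{op}\lesssim t^2$ with probability at least $1-n^{-10}$, where $t\ge1$. Bounding quadratic forms in $\Gamma$, and using (S1) and (4), gives

$$\textstyle[Wy]_\infty\lesssim t\eta,\qquad[Wy]_w\lesssim t\Lambda n^{-1/2},\qquad[Wy]_2^2\lesssim t^2E\sum_i\|w_i\|^2+n^{-9}.$$

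(iii) If $[G]_\infty\lesssim1/\ell$ and $[G]_w\lesssim tn^{-1/2}$, then (ii) applies to $y_i=G(X_i)$. To see this, regard $G(x)$ as an element of the Hilbert space of square integrable functions of the data that produced $G$. The map $h\mapsto\langle h,G\rangle$ has norm $[G]_w$. Its product with its adjoint is $\int G(x)\otimes G(x)\,dP(x)$, which therefore has norm $[G]_w^2$. The Gram matrix $\Gamma$ has the same norm as $\sum_iG(X_i)\otimes G(X_i)$. Now apply (5) to $n^{1/2}G(X_i)/(Ct)$, for a large constant $C$, with $L\lesssim n/\ell^2$.

*The update for $\tau$.* Its responses are $\tau(X_i)+r_B(X_i)+r_M(X_i)+\zeta_i$. Given the $X_i$, the $\zeta_i$ are centred and uncorrelated, with bounded variances. The error is therefore $B_\tau+M_\tau$, where $B_\tau=d_\tau+Wr_B$ and $M_\tau=Wr_M+W\zeta$. By (S1), $[B_\tau]_\infty\lesssim n^{1/2}$. Lemma 2 and (i)–(iii), with $t=\Lambda$, give

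$$[B_\tau]_2\lesssim\Delta/\Lambda,\quad[M_\tau]_2\lesssim\Lambda(m/n)^{1/2},\quad[M_\tau]_\infty\lesssim\Lambda\eta,\quad[M_\tau]_w\lesssim\Lambda^2n^{-1/2}.$$

*The update for $\tau_s$.* Its responses are $\tau_s(X_i)+B_\tau(X_i)+M_\tau(X_i)+\zeta_i'$, where $\zeta_i'=(\tau-\tau_s)(X_i)$. Take $B=d_s+WB_\tau$ and $M=WM_\tau+W\zeta'$. Fact (i) bounds $[B]_2$ and $[WM_\tau]_2$. Fact (iii), with $t=\Lambda^2$, bounds the other two norms of $WM_\tau$.

Given the $U_i$, the $\zeta_i'$ are independent, centred and bounded, so (ii) applies to them with $t=1$. In addition, the second part of (S2) gives

$$\textstyle[W\zeta']_2^2=E\sum_i\|w_i\|^2E(\zeta_i'^2|U_i)\lesssim\Lambda^2\eta^2\Theta_s+n^{-10}.$$

*The estimate of $\tau_p$.* The same argument applies with the stable weights $w_i=1/N$. Now $d=0$ and $[W\zeta']_2\lesssim n^{-1/2}$. ∎

## B Estimator asymptotic distribution

### B.1 Estimators for $\Theta_s$ and $\Theta_p$

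For $c_1,c_2\in[-1,1]$, let $g=c_1(\tau-\tau_s)+c_2(\tau-\tau_p)$ and

$$F=c_1(\xi_s-\phi_s-\Theta_s)+c_2(\xi_p-\phi_p-\Theta_p).$$

For $f\in\{\tau,\tau_s,\tau_p\}$, write its two estimates as $f+e_1$ and $f+e_2$, with $e_c=B_c+M_c$ as in Lemma 3. Expanding the products shows that $F$ equals $2g(\varphi_3^*-\varphi)$ plus a linear combination, with bounded coefficients, of the three functions

$$(e_1+e_2)(\varphi_3^*-f)-e_1M_2-M_1B_2-B_1B_2.$$

Write $F=F'+F''$, where $F''$ collects the products $B_1B_2$. The three copies are independent, so Lemmas 2 and 3 give

$$E|F''(Z)|\lesssim\Delta^2,\qquad EF'(Z)^2\lesssim\|gb\|^2+\Delta^2+\varsigma^2.\tag{7}$$

**The remainder term.** Each $e_c$ depends only on the covariates that define $f$, so $\langle e_c,\tau-f\rangle=0$. Given the training half, the mean of $F'$ is therefore $2\langle g,r\rangle$ plus a linear combination of the terms

$$\langle e_1+e_2,r\rangle-\langle e_1,M_2\rangle-\langle M_1,B_2\rangle,$$

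where $r$ belongs to the third copy. By (3) and Lemmas 2 and 3,

$$E|\langle g,r\rangle|\lesssim\textstyle\int|g|b_\pi b_\mu\,dP+n^{-1}+\Lambda n^{-1/2}\|gb\|,$$

$$E|\langle e_c,r\rangle|\le([B_c]_2+[M_c]_w)[r_B]_2+[e_c]_2[r_M]_w\lesssim\Delta^2+\Lambda^3n^{-1/2}(\Delta+\varsigma),$$

$$E|\langle e_1,M_2\rangle|+E|\langle M_1,B_2\rangle|\lesssim\Lambda^3n^{-1/2}(\Delta+\varsigma).$$

**The empirical process term.** The evaluation half is independent of the training half. The centred average of $F'$ therefore has second moment $\lesssim EF'(Z)^2/n$.

Combining these bounds, and using $\Lambda^3n^{-1/2}\Delta\le\Delta^2+\Lambda^6/n$, the average $\bar F$ over the evaluation half satisfies

$$E|\bar F|\lesssim\int|g|b_\pi b_\mu\,dP+\frac{\Lambda\|gb\|}{n^{1/2}}+\Delta^2+\frac{\Lambda^6m^{1/2}}n+\Lambda^4\eta\left(\frac{\Theta_s}n\right)^{1/2}.\tag{8}$$

A sum of squares is at most the square of the sum of absolute values. Applying this to $F''$, (7) also gives

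$$\overline{F^2}=O_P(\|gb\|^2+\Delta^2+\varsigma^2+n\Delta^4).\tag{9}$$

### B.2 Ratio: proof of Theorem 1

We apply (8), (9) and the conditional Markov inequality to each half. Note that $\Lambda^4\eta\to0$. Also, (B3) implies $\Lambda^{12}=o(nv)$, and hence $(v/n)^{1/2}=o(v)$.

With $(c_1,c_2)=(1,-\Psi_s)$ we have $g=g_s$. Conditions (B1)–(B3) and (8) give

$$\hat\Theta_s-\Psi_s\hat\Theta_p=\Theta_pP_n\Phi_s+o_P\{(v/n)^{1/2}\}.$$

With $(c_1,c_2)=(0,1)$ we have $\|g\|^2=\Theta_p$. The first two terms in (8) are then $\lesssim\Theta_p^{1/2}(\Delta+\Lambda n^{-1/2})$, so the whole bound is $o_P(\Theta_p)$. Since $E\phi_p^2\lesssim\Theta_p$, it follows that $\hat\Theta_p/\Theta_p\to1$ in probability. Dividing the last display by $\hat\Theta_p$, and using $\sigma^2\lesssim v/\Theta_p^2$, proves the expansion.

Now impose the additional assumptions. The two terms in (2) are uncorrelated, so $\sigma^2\asymp v/\Theta_p^2$. Boundedness of the CATEs gives $E(\Theta_p\Phi_s)^4\lesssim v$. Hence

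$$E\Phi_s^4/(n\sigma^4)\lesssim1/(nv)\to0.$$

Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $P_n\Phi_s^2/\sigma^2\to1$.

By (9), $P_n(\xi_s-\Psi_s\xi_p-\Theta_p\Phi_s)^2=o_P(v)$ and $P_n\xi_p^2=O_P(\Theta_p)$. The latter implies

$$(\hat\Psi_s-\Psi_s)^2P_n\xi_p^2=O_P\{v/(n\Theta_p)\}=o_P(v).$$

The triangle inequality in $L_2(P_n)$ now gives $\hat\sigma/\sigma\to1$. ∎

## C Properties of the smoothers

### C.1 Kernel ridge updates: proof of Corollary 1

Let $\psi_u\in\mathcal H$ represent evaluation at $u$. Put $\Sigma=E(\psi_U\otimes\psi_U)$, and let $\hat\Sigma$ be its empirical version. The ridge weights are $w_i=N^{-1}(\hat\Sigma+\lambda)^{-1}\psi_{U_i}$. Every subsample has $N\gtrsim n/\ell^2$, so

$$\textstyle\sum_iw_i(u)^2=N^{-1}\langle\psi_u,\hat\Sigma(\hat\Sigma+\lambda)^{-2}\psi_u\rangle_{\mathcal H}\le1/(N\lambda)\lesssim\eta^2.$$

This proves (S1) and shows that $m=o(n)$.

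Apply (5) to $(\Sigma+\lambda)^{-1/2}\psi_{U_i}$. With probability at least $1-n^{-10}$,

$$\|f\|^2\le2\langle f,(\hat\Sigma+\lambda)f\rangle_{\mathcal H}\quad\text{for all }f\in\mathcal H.$$

For $f=Wy$, the inner product equals $N^{-1}\sum_iy_if(U_i)$ and is at least $N^{-1}\sum_if(U_i)^2$. By the Cauchy–Schwarz inequality, it is therefore at most $N^{-1}\sum_iy_i^2$. For $f=w_i$, it is at most $1/(N^2\lambda)$. Thus (S2) holds with $\Lambda^2=2$.

For $f\in\mathcal H$ we have $f-Wf=\lambda(\hat\Sigma+\lambda)^{-1}f$. On the same event, $\|f-Wf\|^2\le2\lambda\|f\|_{\mathcal H}^2$. Write an initial error $h$ as $f+(h-f)$, apply (S2) to $h-f$, and use $\|d\|^2\lesssim n$ on the exceptional event. This gives $E\|d\|^2\lesssim\|h\|_\lambda^2+n^{-9}$.

Finally, $b_\pi$ and $b_\mu$ are bounded, so

$$\textstyle\|b_\pi b_\mu\|^2\lesssim\int b_\pi b_\mu\,dP\le\|b_\pi\|\|b_\mu\|.$$

Conditions (B1)–(B3) follow with $v=\Theta_p$. ∎

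### C.2 Layered polynomial updates

Let $H(u)$ be the side length of the cube that supplies the weights at $u$, with $H(u)=1$ if there is none.

**Lemma 4** *Let $n/\ell^2\lesssim N\le n$. For every design law, the layered smoother is stable with $\Lambda\asymp\ell$, and $E\sum_i\|w_i\|^2\lesssim k\ell/N$. For a constant initial estimate and an $\alpha$-smooth target with $\alpha\le D+1$, we have $|d|\lesssim H^\alpha$. For each fixed $t>0$,*

$$E\textstyle\int H^t\,dP\lesssim\ell^{13}(k^{-t/p'}+n^{-1}).\tag{10}$$

*Proof.* By Cramer's rule and maximality of volume, every vector remaining when a layer is chosen has coefficients in $[-1,1]$ in that layer. Elements of $\mathcal Z$ therefore have coefficients bounded by $D'$ in each earlier layer.

The weights supplied by $\mathcal R$ are thus supported in $\mathcal R$, satisfy $|w_i|\lesssim1/N_{\mathcal R}$, and reproduce polynomials of degree $D$. This proves (S1). Taylor's theorem then gives $|d|\lesssim H^\alpha$.

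Each pass leaves at most half of the design points of $\mathcal R$ unserved. Each cube therefore produces $O(\ell)$ regions. There are $O(k\ell)$ regions in total, and each design point belongs to $O(\ell^2)$ of them.

Every region, including the final unserved part of a cube, is a dyadic cube with $O(\ell)$ sets $\{\psi\in\mathcal Z\}$ removed. Each $\mathcal Z$ is an intersection of at most $2D'$ half-spaces. The class of all such regions has shatter coefficient $\mathcal S(2N)\le\exp\{O(\ell^2)\}$. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$Pr\left\{\sup_{\mathcal R}\frac{P(\mathcal R)-N_{\mathcal R}/N}{P(\mathcal R)^{1/2}}>c\right\}\le4\mathcal S(2N)e^{-Nc^2/4}.$$

Hence, with probability at least $1-n^{-10}$, all regions satisfy $P(\mathcal R)\lesssim(N_{\mathcal R}+\ell^2)/N$. On this event, summing over the serving regions gives

$$\|Wy\|^2\lesssim\sum_{\mathcal R}\frac{P(\mathcal R)}{N_{\mathcal R}}\sum_{U_i\in\mathcal R}y_i^2\lesssim\frac{\ell^2}N\sum_iy_i^2,\qquad\|w_i\|^2\lesssim\sum_{\mathcal R\ni U_i}\frac1{NN_{\mathcal R}}.$$

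These bounds prove (S2). With (S1) on the exceptional event, they also bound $E\sum_i\|w_i\|^2$.

On the same event, the points not served at level $j$ have mass $\lesssim2^{jp'}\eta^{-2}/N\lesssim2^{jp'}\ell^{12}/n$. All other points have $H\le2^{-j}$. Therefore

$$\int H^t\,dP\lesssim k^{-t/p'}+\frac{\ell^{12}}n\sum_{j:\,2^{jp'}\le k}2^{j(p'-t)}.$$

Since $k\le n$ and $H\le1$, this proves (10). For $\mu$, the same argument applies to the regions $\{a\}\times\mathcal R$, and positivity transfers (10) to the law of $X$. ∎

## D Proof of Theorem 2(a)

It suffices to verify Theorem 1 along any sequence of laws in $\mathcal M_n$, with $v=\Theta_s$. Note that $nv\ge c_0n^{1-\kappa}$. We call a quantity *negligible* if it is $O(n^{-c})$ for some $c>0$.

**Confounding terms.** Choose $t\in(1,2)$ so close to 2 that $t(\alpha+\beta)\ge p$, and that $t_1=t(\alpha+\beta)/\alpha$ and $t_2=t(\alpha+\beta)/\beta$ both exceed 2. Jensen's inequality and (10), at resolution $n$, give

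$$\textstyle\int(b_\pi^{t_1}+b_\mu^{t_2})\,dP\lesssim\ell^{13}/n=v\varpi,\qquad\varpi\equiv\ell^{13}/(nv).$$

Since $1/t_1+1/t_2=1/t$, the same bound holds for $\int(b_\pi b_\mu)^tdP$. The functions $g_s,b_\pi,b_\mu$ are bounded and $\|g_s\|^2\le v$. Hölder's inequality therefore yields

$$\textstyle\|b_\pi b_\mu\|^2\lesssim v\varpi,\qquad\int|g_s|b_\pi b_\mu\,dP\lesssim v\varpi^{1/t},\qquad\|g_s(b_\pi+b_\mu)\|^2\lesssim v(\varpi^{2/t_1}+\varpi^{2/t_2}).$$

Now $(v/n)^{1/2}=v(nv)^{-1/2}$ and $1/t>1/2$. This proves (B2), and shows that $\Lambda^4\|b_\pi b_\mu\|^2/(v/n)^{1/2}$ is negligible.

**CATE terms.** By (10), $\delta_s^2\lesssim\ell^{13}(n^{-2\gamma_s/q}+n^{-1})$. Its ratio to $(v/n)^{1/2}$ is negligible because $\kappa<(4\gamma_s-q)/q$ and $\kappa<1$.

Let $k^*$ be the largest power of two with $k^*\ell^{14}/n\le v/2$. For $k^*\le k\le n$, (10) bounds $\Lambda^2\delta_\tau^2/(v/n)^{1/2}$ by a power of $\ell$ times

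$$n(nv)^{-1/2-2\gamma/p}+(nv)^{-1/2}.$$

This is negligible because $\kappa<(4\gamma-p)/(4\gamma+p)$. Thus (B1) holds uniformly over $k\ge k^*$.

**Choice of resolution.** The derivation of (8) used only that the parts have size of order $n$, so it applies to $\tilde\Theta_s(k)$. Take $(c_1,c_2)=(1,0)$, and use $E\phi_s^2\lesssim v$ and $m\lesssim k\ell$. This gives

$$E|\tilde\Theta_s(k)-v|\lesssim v^{1/2}\|b_\pi b_\mu\|+\ell(v/n)^{1/2}+\Delta^2+\ell^7k^{1/2}/n.$$

Uniformly over $k\ge k^*$, the right side is a negligible multiple of $v+k/n$. Apply Markov's inequality and a union bound over the $O(\ell)$ resolutions. With probability tending to one,

$$|\tilde\Theta_s(k)-v|\le(v+k/n)/4\quad\text{for all candidates }k\ge k^*.$$

On this event, $k^*$ passes the test in Algorithm 2, and any larger $k$ that passes satisfies $k\ell^{14}/n\le2v$. Hence $k^*\le\hat k\le2nv/\ell^{14}$. This gives (B1). It also gives $\Lambda^{12}m\lesssim nv/\ell$, which is (B3). ∎

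## E Proof of Theorem 2(b)

Let $\rho^2=2c_0n^{-\kappa}$ and $t=n^{-1/2+\iota/4}$, where $\iota>0$ is small enough that $t=o(\rho)$. In each of three cases we construct two priors on $\mathcal M_n$ such that:

- the two mixture laws of the data have total variation distance tending to zero;
- under each prior, $\Psi_s$ is within $o_P(t/\rho)$ of a nonrandom value, and the two values differ by $\gtrsim t/\rho$;
- every law in either support has $\Theta_s\sim\rho^2$ and $\Theta_p\sim2\rho^2$, so that $\sigma\lesssim1/\rho$.

The separation is then $\gtrsim n^{\iota/4}\sigma n^{-1/2}$. Consider the test that selects whichever value is nearer to $\check\Psi_s$. Its two error probabilities sum to at least $1-o(1)$, which proves the claim with $c=\iota/5$.

**Common construction.** Relabel so that $1\in s$ and $p\notin s$. Let $Y\in\{-1,1\}$ and $\tilde A=2A-1$. The covariate is determined by a block index $j\le k$ and three signs $S,T,R$. In Cases 1 and 2,

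$$X=x_j+\{(S+1)/4+(R+1)/8\}\mathbf e_1+\{(T+1)/4\}\mathbf e_p,$$

where the $x_j$ form a regular grid in $[0,1/8]^p$ and $\mathbf e_i$ is the $i$th unit vector. Thus $X_{-s}$ is a function of $(j,T)$ and determines $T$.

In Case 3, the shift $(R+1)/8$ is applied to $\mathbf e_p$ instead, and the grid occupies only the $q$ coordinates outside $s$. Then $X_{-s}$ is equivalent to $(j,T,R)$.

On these supports, $S$ and $T$ agree with fixed smooth functions of the first and last coordinate. Also, values of size $o(h^\alpha)$ on a grid of spacing $h$ extend, by disjoint smooth bumps, to a function with $\alpha$-Hölder norm $o(1)$. For small $c_0$, membership of $\mathcal M_n$ therefore follows from the amplitude bounds below. Each of these holds for sufficiently small $\iota$.

**Case 1: $\kappa>(4\gamma-p)/(4\gamma+p)$.** Take $k\asymp n^{1-\kappa+\iota}$ and $\nu=(\rho t)^{1/2}=o(k^{-\gamma/p})$. Let $(j,S,T,R)$ be uniform, and set $\pi=1/2$, $\mu=\tilde A\tau/2$ and

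$$\tau=\rho(S+T)+\nu\theta_jR.$$

Under the first prior, all $\theta_j$ are zero. Under the second, they are independent fair signs. In both cases $\tau_s=\rho T$. The pair $(\Theta_s,\Theta_p)$ is $(\rho^2,2\rho^2)$ or $(\rho^2+\nu^2,2\rho^2+\nu^2)$, so the separation is of order $t/\rho$.

The likelihood ratio of one observation is $1+\sum_j\theta_jf_j$. The $f_j$ have disjoint supports and mean zero, and $\|f_j\|^2\lesssim\nu^2/k$. With $\theta'$ an independent copy of $\theta$, the chi-squared divergence between the mixtures satisfies

$$\textstyle1+\chi^2=E\big(1+\sum_j\theta_j\theta_j'\|f_j\|^2\big)^n\le\prod_j\cosh(n\|f_j\|^2)\le\exp\{O(n^2\nu^4/k)\}.$$

Since $n^2\nu^4/k\asymp n^{-\iota/2}$, the divergence tends to zero.

**Case 2: $\alpha+\beta<p/2$.** Take $k\asymp n^{1+\iota}$, and let

$$\nu_1=t^{\alpha/(\alpha+\beta)}=o(k^{-\alpha/p}),\qquad\nu_2=t^{\beta/(\alpha+\beta)}=o(k^{-\beta/p}).$$

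Let $(j,S,T,R)$ be uniform, and set

$$P(A,Y|X)=\tfrac14\big[(1+\nu_1\theta_j\tilde A)\{1+Y\tilde A\rho(S+T)/2\}+\nu_2\theta_j'SY\big].$$

Then

$$\pi=\frac{1+\nu_1\theta_j}2,\quad\mu=\frac{\tilde A\rho(S+T)}2+\frac{\nu_2\theta_j'S}{1+\nu_1\theta_j\tilde A},\quad\tau=\rho T+\left(\rho-\frac{2t\theta_j\theta_j'}{1-\nu_1^2\theta_j^2}\right)S.$$

Under one prior, $\theta_j=\theta_j'$ are fair signs, independent across blocks. Under the other, the parameter with the larger amplitude remains a fair sign and the other is zero. Under either prior, the coefficient of $S$ is nonrandom and does not depend on $j$. So $\tau$ is smooth, $\tau_s=\rho T$, and the separation is of order $t/\rho$.

Assume $\nu_2\le\nu_1$; the other case is symmetric. Relative to $\theta=\theta'=0$, observation $i$ has likelihood ratio $1+\nu_1\theta_jf_i+\nu_2\theta_j'f_i'$, with $|f_i|,|f_i'|\le2$. For a block with $N_j$ observations, the two mixture likelihood ratios are $L(\nu_1,\nu_2)$ and $L(\nu_1,0)$, where

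$$L(\nu_1,\nu_2)=\tfrac12\sum_\pm\prod_i\{1\pm(\nu_1f_i+\nu_2f_i')\}.$$

They coincide when $N_j\le1$. Otherwise, their difference contains only monomials in $(\nu_1,\nu_2)$ that involve $\nu_2$ and have degree at least two. It is therefore at most $5^{N_j}t$ in absolute value. Both ratios are at least $2^{-N_j}$, so the squared Hellinger distance for the block is at most $50^{N_j}t^2$.

The covariates have the same law under both mixtures, and the blocks are independent given the covariates. The total squared Hellinger distance is thus at most

$$kt^2\sum_{i\ge2}\frac{(50n/k)^i}{i!}\lesssim\frac{t^2n^2}k\asymp n^{-\iota/2}.$$

**Case 3: $\kappa>(4\gamma_s-q)/q$.** Take $k\asymp n^{1+\iota}$ and $\nu=(t/\rho)^{1/2}$, so that $\rho\nu=o(k^{-\gamma_s/q})$. Set $\pi=1/2$, $\mu=\tilde A\tau/2$ and $\tau=\rho(S+T)$. Only the covariate law is perturbed:

$$P(j,S,T,R)=\frac{1+R\theta_j+\nu RS}{8k},\qquad\theta_j\in[-\tfrac12,\tfrac12].$$

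Here $S$ and $T$ are independent fair signs, so $\Theta_p=2\rho^2$. Direct calculation gives

$$\tau_s=\rho T+\frac{\rho\nu R}{1+R\theta_j},\qquad\Psi_s=\frac12-\frac{\nu^2}{2k}\sum_{j=1}^k\frac1{1-\theta_j^2}.$$

Fix an integer $L>1/\iota$. The function $1/(1-\theta^2)$ is not a polynomial. By the Hahn–Banach theorem, some finite signed measure on $[-1/2,1/2]$ annihilates all polynomials of degree at most $L$, but not this function. Its normalised positive and negative parts are probability laws with the same first $L$ moments and different means of $1/(1-\theta^2)$.

Define the two priors by drawing the $\theta_j$ independently from one law or the other. The law of large numbers gives the required concentration, with separation of order $\nu^2=t/\rho$.

The law of the block indices does not depend on $\theta$. Given these indices, the likelihood of block $j$ is a polynomial in $\theta_j$ of degree at most $N_j$. The two mixtures therefore agree unless some block has more than $L$ observations. This has probability at most $k(n/k)^{L+1}\asymp n^{1-\iota L}$, which tends to zero. ∎
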